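# Probabilistic Maximum Coverage Bandits with General Feedback: The Worst-Case log T Coefficient Decreases with the Cardinality Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a probabilistic maximum coverage (PMC) bandit, a learner repeatedly selects $K$ of $|L|$ sources to cover $|V|$ targets with unknown success probabilities. For $m$ arms and smallest gap $\Delta$, Liu et al. proved a regret bound with leading term $O(m|V|\log^2K\log T/\Delta)$, and asked whether the dependence on $K$ can be reduced. Other work makes it logarithmic or constant. We show that it is a negative power of $K$ when every selection of at most $K$ sources is allowed. For small gaps and any approximation oracle, our coefficient of $\log T/\Delta$ is $O(|L||V|/\sqrt K)$ with independent edges, plus $O(|V|^2)$ under probabilistic feedback. It is $O(|L||V|\log(2K)/K)$ under cascading feedback, and $O(|L||V|^2\log(2K)/K)$ when edges of the same source may be dependent. The bounds hold at every horizon, with a polynomial additive term independent of $T$. For exact regret and in explicit parameter ranges, asymptotic lower bounds match these coefficients up to a constant for independent edges, and up to $O(\log 2K)$ in the other two cases.

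## I. INTRODUCTION

The PMC problem asks for at most $K$ sources from a set $L$ that cover as much weight as possible in a set $V$ of targets. Source $u$ covers target $v$ with probability $\mu_{uv}$. The sources may be sensing participants, mirror servers or wireless channels. When the probabilities must be learned from repeated selections, the problem becomes a PMC bandit [2].

### A. PMC Bandit with General Feedback

Liu, Zuo, Xie, Joe-Wong and Lui [1] introduced the PMC-G model, which includes semi-bandit, probabilistic and cascading feedback. The leading term of their main theorem is
$$O\Big(\sum_{i\in[m]}\frac{|V|\log^2K\,\log T}{\Delta_i^{\min}}\Big).$$
On a complete graph this is $O(|L||V|^2\log^2K\log T/\Delta)$. The results of [5] save one logarithm, and remove both for independent semi-bandit arms. With mutually independent arms and an exact oracle, Thompson sampling achieves $O(|L||V|\log(K|V|)\log T/\Delta)$ [6].

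These bounds ignore the structure of the action set. In all three applications of [1], the only restriction on the selected sources is their number. The least useful selected source is then worth at most $|V|/K$, and it can be exchanged for any other. So if no exchange helps, every unselected source has little to add on the targets left uncovered. We show that this also limits the variance contributed by the *selected* sources, on average over time.

### B. Our Contributions

**(1) Algorithm Design.** We give SB-CUCB, which shares one confidence budget among the arms and refines the oracle's answer by swaps. It works with any $(\alpha,\beta)$-oracle and runs in polynomial time apart from the oracle.

**(2) Upper Bounds.** Under the cardinality constraint and for small gaps, the coefficient of $\log T/\Delta$ is $O(|L||V|/\sqrt K)$ for independent semi-bandit edges. This improves [1] by a factor $|V|\sqrt K\log^2K$ and [6] by $\sqrt K\log(K|V|)$. Probabilistic feedback adds $O(|V|^2)$. For cascading feedback we improve the coefficient in [1] by $K\log K$.

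**(3) Dependent Edges.** We also allow arbitrary dependence among the edges of a source, which [1] excludes. The coefficient is then $O(|L||V|^2\log(2K)/K)$. Thus the $\Omega(|L||V|^2)$ lower bound of [3], [4], which is built on a restricted action family, does not extend to the cardinality constraint.

**(4) Lower Bounds.** For exact regret, the rate $K^{-1/2}$ is optimal when $K\ge100$, $|L|\ge24K^{3/2}$ and $|V|\ge51K\log|L|$. The additive $|V|^2$ is necessary in the same range. The other two rates are optimal up to $O(\log2K)$ when $|L|\ge2K$, provided in the cascading case that $|V|$ divides $K$.

## II. SYSTEM MODEL

There are $m$ Bernoulli arms with unknown mean vector $\mu$. Outcome vectors are i.i.d. across rounds. The budget satisfies $1\le K\le|L|$. We consider three settings.

**(I) Independent edges.** The bipartite graph $(L,V,E)$ has no isolated vertices, and we put $\mu_{uv}=0$ for non-edges. An action is any $S\subseteq L$ with $|S|\le K$. Edges are mutually independent arms, and all edges leaving $S$ are observed. There are two kinds of feedback.

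- Under *semi-bandit feedback*, each target has a known weight $\mu_v\in[0,1]$.
- Under *probabilistic feedback*, each target is a *node arm* with unknown mean $\mu_v$, observed exactly when it is covered. Node outcomes may depend on each other, but are jointly independent of the edge outcomes.

**(D) Dependent edges.** This is setting (I), except that the edges leaving one source may have any joint law. Different sources remain independent.

**(C) Cascading feedback.** The sources themselves are mutually independent arms. An action is any family of disjoint ordered lists, one per target, with at most $K$ sources in total. Each list is observed up to and including its first success, or in full if there is none. Here $\mu_v=1$.

Settings (I) and (C) contain the three applications of [1].

We call the arms that are not node arms *link arms*. Let $S_v$ be the set of link arms that $S$ directs at $v$. For $i\in S_v$, put
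$$q_v(S)=\prod_{j\in S_v}(1-\mu_j),\qquad q_{-i}(S)=\prod_{j\in S_v\setminus\{i\}}(1-\mu_j).$$
The expected reward is $r(S;\mu)=\sum_v\mu_v(1-q_v(S))$. Exactly one success is no more likely than at least one, so
$$\sum_{i\in S_v}\mu_iq_{-i}(S)\le1-q_v(S).\tag{1}$$
Let $p_i^S$ be the probability that arm $i$ is observed under $S$. Then $p_i^S\ge q_{-i}(S)$ for the link arms of $S$, and $p_v^S=1-q_v(S)$ for node arms.

An $(\alpha,\beta)$-oracle takes a mean vector and returns an $\alpha$-approximate maximizer with probability at least $\beta>0$, using fresh randomness in each call. With $r^*=\max_Sr(S;\mu)$, the regret is
$$\mathrm{Reg}(T)=T\alpha\beta r^*-\mathbb E\sum_{t\le T}r(S_t;\mu).$$
*Exact regret* means $\alpha=\beta=1$.

Link arms are partitioned into independent *blocks*. A block is a single arm in (I) and (C), and all edges of one source in (D). An action uses at most $d$ blocks, where
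$$d=K|V|\ \text{ in (I)},\qquad d=K\ \text{ in (D) and (C)}.$$
Throughout, $\lambda=|V|/K$ and $\theta(x)=\arcsin\sqrt x$.

## III. ALGORITHM DESIGN

Independent blocks are unlikely to have large estimation errors simultaneously. Shared-Budget CUCB (SB-CUCB) therefore divides a single budget of order $\log t$ among the blocks, and tries every coarse division.

Let $T_{t,i}$ and $\hat\mu_{t,i}$ be the number of observations and the empirical mean of arm $i$ after round $t$. For a round $s$, define
$$J_s=\lfloor\log_2s\rfloor+1,\qquad g_s=16\log(2mJ_s),\qquad b_s=\lfloor8\log s/g_s\rfloor.$$
A *pattern* $k$ assigns an integer $k_B\ge0$ to each block $B$, with $\sum_Bk_B\le b_s$. Put $y_i^k=(k_B+2)g_s$ for $i\in B$, and $y_v^k=(b_s+2)g_s$ for node arms. The optimistic vector of the pattern is
$$\bar\mu_i^k=\sin^2\min\Big\{\theta(\hat\mu_{s-1,i})+\sqrt{y_i^k/T_{s-1,i}},\ \pi/2\Big\},\tag{2}$$
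with $\bar\mu_i^k=1$ if $T_{s-1,i}=0$.

A *swap* deletes one selected source and then inserts one that is currently unselected, possibly the same one. In (C), the insertion is at the end of any list.

**Algorithm 1: SB-CUCB.** Round $s$ is a *planning round* if $s$ is a power of two, or if some counter reached a power of two in round $s-1$. (We count 1 as a power of two.) In a planning round:

1. Compute (2) for all patterns, and let $U(S)=\max_kr(S;\bar\mu^k)$.
2. Call the oracle $\lceil2\beta^{-1}\log(2s)\rceil$ times on each $\bar\mu^k$. Let $S$ be the output with the largest $U$.
3. Add arbitrary sources until $S$ has exactly $K$.
4. While some swap $S'$ of $S$ has $U(S')>U(S)+\lambda$, set $S\leftarrow S'$.
5. Play $S$ until the next planning round, updating the statistics after every round.

The algorithm needs neither $T$ nor the gaps. There are at most $(m+1)J_T$ planning rounds, each with at most $(m+1)^{b_s}\le\sqrt s$ patterns. Step 4 makes at most $K$ moves, since $0\le U\le|V|$. In total, SB-CUCB uses $O(\beta^{-1}m\sqrt T\log^2T)$ oracle calls and $T\cdot\mathrm{poly}(m,|V|)$ other operations.

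## IV. THEORETICAL ANALYSIS

### A. Main Result

**Definition 1 (Gaps).** Let $\Delta_S=\max\{0,\alpha r^*-r(S;\mu)\}$. For a source $u$, let $\Delta_u$ be the smallest positive gap of an action that selects $u$. For an arm $i$, let $\Delta_i^{\min}$ be the smallest positive gap of an action with $p_i^S>0$. If no such action exists, the gap is infinite and its terms are omitted from all sums. Let $\Delta$ be the smallest positive gap overall.

For edges, $\Delta_{(u,v)}^{\min}=\Delta_u$. In (C), the two notions agree unless some arm has mean 1.

**Theorem 1.** Let $T\ge2$ and $\Gamma_T=\log T+d\log(2m)$. In the settings of Section II, SB-CUCB with any $(\alpha,\beta)$-oracle satisfies
$$\mathrm{Reg}(T)=O\Big(R+\sum_{\text{node arms }v}\frac{|V|\log(mT)}{\Delta_v^{\min}}+|V|\Big),$$
with a universal constant, where
$$R=\Gamma_T\sum_{u\in L}\Big(\frac{|V|}{\sqrt K\,\Delta_u}+\sqrt{\frac{|V|}{\Delta_u}}\Big)\qquad\text{in (I)},$$
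$$R=\Gamma_T\log(2K)\sum_{u\in L}\Big(\frac{|V|^2}{K\Delta_u}+|V|\log\frac{2|V|}{\Delta_u}\Big)\qquad\text{in (D)},$$
$$R=\Gamma_T\log(2K)\sum_{u\in L}\Big(\frac{|V|}{K\Delta_u}+\log\frac{2|V|}{\Delta_u}\Big)\qquad\text{in (C)}.$$
In each setting, the bound also holds with
$$R=\sum_{\text{link arms }i}\frac{|V|\log(2K)\log(mT)}{\Delta_i^{\min}}.\tag{3}$$

Call a policy *consistent* if its exact regret is $o(T^c)$ for every $c>0$ on every instance of the given setting and graph.

**Theorem 2.** Consider exact regret, with a complete graph in (I) and (D). In each case below, there is an instance with smallest positive gap $\Delta$ on which every consistent policy has
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}=\Omega\Big(\frac{\Phi}{\Delta}\Big).$$

- **(a)** In (I) with either feedback, $\Phi=|L||V|/\sqrt K$, provided $K\ge100$, $|L|\ge24K^{3/2}$, $|V|\ge51K\log|L|$ and $0<\Delta\le|V|/(34K)$.
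- **(b)** In (I) with probabilistic feedback, $\Phi=|V|^2$, under the same conditions.
- **(c)** In (D), $\Phi=|L||V|^2/K$, provided $|L|\ge2K$ and $\Delta$ is sufficiently small.
- **(d)** In (C), $\Phi=|L||V|/K$, provided $|L|\ge2K$, $|V|$ divides $K$, and $\Delta$ is sufficiently small.

### B. Analysis

We derive Theorem 1 from four lemmas, which are proved in Section VIII. For $i\in S_v$, define
$$\sigma_i(S)=\mu_vq_{-i}(S)\sqrt{\mu_i(1-\mu_i)},\qquad\text{so that}\qquad\sigma_i^2=\mu_v^2\,\mu_i\,q_v\,q_{-i}.\tag{4}$$

**Lemma 1 (Reward sensitivity).** Let $\mu'\in[0,1]^m$ and $h_i=(\theta(\mu_i')-\theta(\mu_i))_+$. Then
$$r(S;\mu')-r(S;\mu)\le\sum_v\sum_{i\in S_v}\min\{5p_i^Sh_i,\ 2\sigma_ih_i+3p_i^Sh_i^2\}+2\sum_{\text{node arms }v}p_v^Sh_v.\tag{5}$$

An action is *$\kappa$-stable* if it has exactly $K$ sources and no swap raises its true reward by more than $\kappa$. Let $U_t$ be the index in force in round $t$, and put
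$$W_t=U_t(S_t)-r(S_t;\mu),\qquad n_{t,i}=T_{t-1,i}+1,$$
$$\Lambda_0=16g_T+64\log T,\qquad\Lambda=16dg_T+64\log T.$$
Clearly $\Lambda_0=O(\log(mT))$. Since $d\le m^2$ and $d\log J_T\le J_T+d\log d$, we also have $\Lambda=O(\Gamma_T)$.

**Lemma 2 (Over-estimation).** For each $t\le T$ there is an event $\mathcal N_t$ of probability at least $1-20/t^2$, determined before the outcomes of round $t$, on which the following hold.

- (a) $\Delta_{S_t}\le W_t\le|V|$.
- (b) $S_t$ is $(W_t+\lambda)$-stable.
- (c) For the optimistic vector $\mu'$ attaining $U_t(S_t)$, the numbers $h_i$ of Lemma 1 satisfy
$$n_{t,i}h_i^2\le\Lambda_0\ \text{ for all }i,\qquad\sum_{B\text{ used by }S_t}\ \max_{i\in B}n_{t,i}h_i^2\le\Lambda.$$

The next lemma is where the cardinality constraint enters. It bounds the overlap between a pool of sources and the targets that a stable action leaves uncovered.

**Lemma 3 (Exposure).** Let $S$ be $\kappa$-stable, and let $A\subseteq L$ contain its sources. In (I) and (D), with $M_v=\sum_{u\in A}\mu_{uv}$,
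$$\sum_v\mu_vq_v(S)M_v\le|A|(\kappa+\lambda).$$
In (C), with $M=\sum_{u\in A}\mu_u$, every target satisfies $q_v(S)M\le|A|(\kappa+\lambda)$.

Let $\epsilon$ and $\omega$ range over $\{|V|2^{-j}:j\ge0\}$. Let $\mathcal T(\epsilon,\omega)$ be the set of rounds $t\le T$ in which $\mathcal N_t$ holds, $\Delta_{S_t}\in(\epsilon/2,\epsilon]$ and $W_t\in(\omega/2,\omega]$. By Lemma 2(a), this set is empty unless $\omega\ge\epsilon$.

In each such round, apply (5) to the vector of Lemma 2(c). Call the round a *link round* if the first sum is at least $\omega/4$. Otherwise the second term is at least $\omega/4$, and we call it a *node round*.

**Lemma 4 (Round counts).** Fix $\epsilon\le\omega$. Let $A=\{u:\Delta_u\le\epsilon\}$ and $\gamma=2\lambda+\omega$. Let $I_\epsilon$ and $V_\epsilon$ be the sets of link arms and node arms with $\Delta_i^{\min}\le\epsilon$. Put $\nu=|V|$ in (D) and $\nu=1$ in (C). The expected number of link rounds in $\mathcal T(\epsilon,\omega)$ is

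- (a) $O(\Lambda|A|\sqrt{|V|\gamma}/\omega^2)$ in (I);
- (b) $O(\Lambda|A|\nu\gamma\log(2K)/\omega^2)$ in (D) and (C);
- (c) $O(\Lambda_0|I_\epsilon||V|\log(2K)/\omega^2)$ in every setting.

The expected number of node rounds is $O(\Lambda_0|V_\epsilon||V|/\omega^2)$.

*Proof of Theorem 1.* Since $\sum_t20/t^2<33$,
$$\mathrm{Reg}(T)\le33|V|+\sum_\epsilon\epsilon\sum_{\omega\ge\epsilon}\mathbb E|\mathcal T(\epsilon,\omega)|.$$
The inner sums are geometric:
$$\sum_{\omega\ge\epsilon}\frac{\sqrt\gamma}{\omega^2}=O\Big(\frac{\sqrt\lambda}{\epsilon^2}+\frac1{\epsilon^{3/2}}\Big),\quad\sum_{\omega\ge\epsilon}\frac\gamma{\omega^2}=O\Big(\frac\lambda{\epsilon^2}+\frac1\epsilon\Big),\quad\sum_{\omega\ge\epsilon}\frac1{\omega^2}=O\Big(\frac1{\epsilon^2}\Big).$$
A source $u$ belongs to $A$ only for $\Delta_u\le\epsilon\le|V|$. Multiply by $\epsilon$ and sum over these scales. Source $u$ is then charged
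$$O\Big(\Lambda\Big[\frac{\sqrt{|V|\lambda}}{\Delta_u}+\sqrt{\frac{|V|}{\Delta_u}}\Big]\Big)\ \text{ in (I)},\qquad O\Big(\Lambda\nu\log(2K)\Big[\frac\lambda{\Delta_u}+\log\frac{2|V|}{\Delta_u}\Big]\Big)\ \text{ in (D) and (C)}.$$
Substituting $\lambda=|V|/K$ gives the three values of $R$. The same summation over arms gives (3) and the node term. ∎

### C. Discussions

Suppose $\Delta\le|V|/(K\log(3K))$, and replace every gap in Theorem 1 by $\Delta$. The first summand of each $R$ then dominates, which gives the coefficients in Table I.

The result has three limitations.

- The bounds that decrease with $K$ need swaps to be feasible. They do not apply to arbitrary families of actions, whereas [3], [5] and [6] do.
- The factor $\Gamma_T$ contains $d\log(2m)$, so the full gain appears only once $\log T$ is of this order. At shorter horizons with $T\ge m$, bound (3) still gives the leading term of [1] with one factor of $\log K$ removed, as in [5].
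- Theorem 2 is asymptotic and concerns exact regret. We do not claim optimality for $\alpha<1$.

## V. APPLICATIONS FOR PMC-G

**TABLE I.** Coefficient of $\log T/\Delta$ for small gaps, up to constants, with complete graphs in (I) and (D) and $K\ge|V|$ in (C). Logarithmic factors are dropped from earlier results, in their favor. A dagger marks a bound for an exact oracle. The lower bounds hold in the ranges of Theorem 2.

| Setting | [1] | Best earlier bound | Theorem 1 | Theorem 2 |
|---|---|---|---|---|
| (I), semi-bandit | $\lvert L\rvert\lvert V\rvert^2$ | $\lvert L\rvert\lvert V\rvert$ [6]† | $\lvert L\rvert\lvert V\rvert/\sqrt K$ | matches |
| (I), probabilistic | $\lvert L\rvert\lvert V\rvert^2$ | $\lvert L\rvert\lvert V\rvert^2$ [5] | $\lvert L\rvert\lvert V\rvert/\sqrt K+\lvert V\rvert^2$ | matches |
| (D) | not covered | $\lvert L\rvert\lvert V\rvert^2$ [3], [5] | $\lvert L\rvert\lvert V\rvert^2\log(2K)/K$ | $\lvert L\rvert\lvert V\rvert^2/K$ |
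| (C) | $\lvert L\rvert\lvert V\rvert$ | $\lvert L\rvert$ [6]† | $\lvert L\rvert\lvert V\rvert\log(2K)/K$ | $\lvert L\rvert\lvert V\rvert/K$ |

### A. Mobile Crowdsensing

Participants are sources, and locations are targets with known weights. The model of [1] is (I) with semi-bandit feedback. If one faulty device can spoil all of its readings in a round, setting (D) applies. Even then, the coefficient is smaller by a factor $K\log K$ than the one that [1] obtains under independence.

### B. Online Content Delivery

Servers are sources, and consumption is observed only after a successful delivery. This is (I) with probabilistic feedback. The term $|V|^2$ pays for correlated demand among users, as the instance in Theorem 2(b) shows. If the node outcomes are also mutually independent, the bound of [6] from the first row applies as well, and it can be the smaller one when $|V|$ is much larger than $|L|$.

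### C. Dynamic Channel Allocation

Channels are sources, and each user scans a list of channels. This is (C). Our coefficient improves on that of [6] by the average list length $K/|V|$, and it holds for any approximation oracle.

## VI. RELATED WORK

The closest works are [1] and [3]–[6]. Weighting the reward's sensitivity by Bernoulli variances is due to Merlis and Mannor [3], and was extended to partial observation in [1] and [5]. Lemma 1 is a version of this idea that keeps each arm's sensitivity separate.

Joint confidence regions for independent arms come from [7] and [8]. Our patterns discretize such a region in the classical arcsine coordinates. Keeping the best of several optimistic candidates resembles optimistic posterior sampling [17]. Lemma 6 combines the charging argument of Wang and Chen [9] with the exchange of observation probabilities for observation indicators used in [10].

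For a single cascade, Kveton et al. [11] already showed that regret bounds improve with the list length. Parts (c) and (d) of Theorem 2 adapt their instance. Swap arguments for submodular functions go back to [12], and local optima are used for bandit approximation guarantees in [13]. We use them to control variance. The consistency tests in the proof of Theorem 2(a) are modeled on gadgets from the hardness of set cover [14].

A recent preprint [16] obtains horizon-independent approximation regret for submodular rewards at ratio $1-1/e$. It uses the slack between that ratio and the one attainable with a finite budget. Theorem 1 needs no such slack, and in particular covers $\alpha=1$.

## VII. CONCLUSION

Under a cardinality constraint, the worst-case coefficient of $\log T/\Delta$ in PMC bandits decreases with the budget. In the ranges of Theorem 2, the rate is exactly $K^{-1/2}$ for independent semi-bandit edges. For cascades and for dependent edges it is $K^{-1}$ up to a logarithm. It remains open whether that logarithm can be removed, and how far the additive term $d\log(2m)$ can be reduced.

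## VIII. APPENDIX

### A. Facts and Definitions

Let $\mathrm{kl}$ denote Bernoulli relative entropy. We use the standard bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. We also use the maximal Chernoff bound: the averages $\hat\mu_n$ of i.i.d. Bernoulli$(\mu)$ variables satisfy
$$\Pr[\exists n\ge n_0:\mathrm{kl}(\hat\mu_n,\mu)\ge x]\le2e^{-n_0x}.$$

**Lemma 5.** $\Pr[\max_{n\le s}n(\theta(\hat\mu_n)-\theta(\mu))^2>y]\le2J_se^{-y/2}$.

*Proof.* By Jensen's inequality and $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$,
$$\mathrm{kl}(a,b)\ge-2\log\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)=-2\log\cos(\theta(a)-\theta(b))\ge(\theta(a)-\theta(b))^2.$$
On each range $2^j\le n<2^{j+1}$, apply the maximal bound with $n_0=2^j$ and $x=y/2^{j+1}$. There are $J_s$ such ranges. ∎

**Lemma 6 (Counting).** Each index $i$ in a fixed finite set has a counter $n_{t,i}$ that starts at 1. In round $t$ it increases by one with conditional probability $p_{t,i}$, and is otherwise unchanged. Let $\mathcal T$ be a set of rounds whose membership is decided before each round's outcomes. Let $x,P,Q_i>0$ be constants. Suppose that in every $t\in\mathcal T$, at most $D$ of the $p_{t,i}$ are positive and
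$$x\le\sum_ip_{t,i}\min\{\sqrt{P/n_{t,i}},\ Q_i/n_{t,i}\}.$$
Then
$$\mathbb E|\mathcal T|\le\frac2x\sum_iQ_i\Big(3+\log_+\frac{2DP}{xQ_i}\Big).$$

*Proof.* Terms with $n_{t,i}>2DQ_i/x$ total at most $x/2$, so we drop them. Sum the rest over $t\in\mathcal T$ and take expectations. Each $p_{t,i}$ may be replaced by the indicator that counter $i$ increases, and then each counter value is charged at most once. Hence
$$\frac x2\,\mathbb E|\mathcal T|\le\sum_i\ \sum_{n\le2DQ_i/x}\min\{\sqrt{P/n},\ Q_i/n\}.$$
The terms with $n\le Q_i^2/P$ sum to at most $2Q_i$. The others sum to at most $Q_i(1+\log_+(2DP/(xQ_i)))$. ∎

**Lemma 7 (Change of measure [15]).** Consider two instances and a family $\mathcal F$ of actions. Suppose that the feedback laws agree for actions outside $\mathcal F$, and have relative entropy at most $\eta$ for actions in $\mathcal F$. Suppose also that all actions in $\mathcal F$ are suboptimal in the first instance, and all actions outside $\mathcal F$ are suboptimal in the second. Let $N$ count the plays in $\mathcal F$ up to round $T$. Then every consistent policy has $\liminf\mathbb EN/\log T\ge1/\eta$ in the first instance.

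*Proof.* The chain rule and data processing give
$$\eta\,\mathbb EN\ge\mathrm{kl}\Big(\frac{\mathbb EN}T,\frac{\mathbb E'N}T\Big)\ge\Big(1-\frac{\mathbb EN}T\Big)\log\frac T{T-\mathbb E'N}-\log2.$$
By consistency, $\mathbb EN$ and $T-\mathbb E'N$ are $o(T^c)$ for every $c>0$. ∎

### B. Proof of Lemma 1

By monotonicity we may assume $\mu'\ge\mu$. Put $\delta_i=\mu_i'-\mu_i$, with $\delta_v=0$ for known weights. The derivative of $\sin^2$ at $\theta(\mu_i)$ is $2\sqrt{\mu_i(1-\mu_i)}$. Its first and second derivatives are everywhere at most 1 and 2. Therefore
$$\delta_i\le h_i,\qquad\delta_i\le2\sqrt{\mu_i(1-\mu_i)}\,h_i+h_i^2\le\mu_i+2h_i^2.\tag{6}$$
Let $q_v'$ be the value of $q_v$ under $\mu'$. The reward at $v$ increases by
$$\mu_v(q_v-q_v')+\delta_v(1-q_v)+\delta_v(q_v-q_v').$$
Telescoping gives $q_v-q_v'\le\sum_{i\in S_v}q_{-i}\delta_i$. By (1) and (6), the third term is then at most $\delta_v(1-q_v)+2\sum_{i\in S_v}p_i^Sh_i^2$.

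So a node arm contributes at most $2p_v^Sh_v$, and a link arm contributes at most $\mu_vq_{-i}\delta_i+2p_i^Sh_i^2$. By (6), the latter is at most $2\sigma_ih_i+3p_i^Sh_i^2$. Since $h_i\le\pi/2$, it is also at most $(1+\pi)p_i^Sh_i$. ∎

### C. Proof of Lemma 2

Let $s\in(t/2,t]$ be the latest planning round. Write $g=g_s$ and $N_i=T_{s-1,i}$. Put
$$Z_i=N_i(\theta(\hat\mu_{s-1,i})-\theta(\mu_i))^2,\qquad Z_B=\max_{i\in B}Z_i,$$
with $Z_i=0$ if $N_i=0$.

*Concentration.* Whether a block is observed never depends on its own current outcome. We may therefore give the blocks independent i.i.d. tables of outcomes, and read one entry per observation. Let $Y_B$ be the maximum over $i\in B$ of the statistic in Lemma 5, computed from the table of $B$. The $Y_B$ are independent, $Z_B\le Y_B$, and for $x\ge0$,
$$\Pr[Y_B>g+x]\le(|B|/m)e^{-x/2}.$$
Integrating gives $\mathbb Ee^{(Y_B-g)_+/4}\le1+|B|/m$. The product of these bounds is at most $e$. By Markov's inequality, with probability at least $1-e/s^2$,
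$$\sum_B(Z_B-g)_+\le8\log s.\tag{7}$$
The observations of a node arm are i.i.d., because the edges alone decide when it is observed. By Lemma 5 and a union bound, with probability at least $1-s^{-4}$,
$$Z_v\le g+8\log s\quad\text{for all node arms }v.\tag{8}$$

*Optimism.* Under (7), the numbers $k_B^\circ=\lfloor(Z_B-g)_+/g\rfloor$ form a pattern. With (8), we get $Z_i\le y_i^{k^\circ}$ for every arm, and hence $\bar\mu^{k^\circ}\ge\mu$.

The pattern $k^\circ$ is determined before the oracle is called in round $s$. All calls on it fail with probability at most $s^{-2}$. Let $\mathcal N_t$ be the event that (7) and (8) hold and one of these calls succeeds. It fails with probability at most $5/s^2\le20/t^2$.

On $\mathcal N_t$, we have $U_t(S)\ge r(S;\mu)$ for every $S$. We also have $U_t(S_t)\ge\alpha r^*$, since Steps 3 and 4 cannot decrease the index. This proves (a). For any swap $S'$ of $S_t$,
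$$r(S';\mu)\le U_t(S')\le U_t(S_t)+\lambda=r(S_t;\mu)+W_t+\lambda,$$
which proves (b).

*Widths.* Let $k$ attain $U_t(S_t)$. No counter has reached a new power of two since the plan was made. If $N_i\ge1$, this gives $n_{t,i}\le2N_i$. Also $h_i\le\sqrt{Z_i/N_i}+\sqrt{y_i^k/N_i}$, so
$$n_{t,i}h_i^2\le4\big(y_i^{k^\circ}+y_i^k\big).$$
If $N_i=0$, then $n_{t,i}=1$ and the same inequality follows from $h_i\le\pi/2$. For any pattern, each $y_i$ is at most $2g+8\log s$, and the sum over $d$ blocks is at most $2dg+8\log s$. This proves (c). ∎

### D. Proof of Lemma 3

Let $c_u$ be the reward lost by deleting a selected source $u$. By (1), these $K$ losses sum to at most $|V|=K\lambda$. So some selected $u_0$ has $c_{u_0}\le\lambda$.

In (I) and (D), put $G_u=\sum_v\mu_v\mu_{uv}q_v(S)$. In (C), fix $v$, put $G_u=\mu_uq_v(S)$, and make all insertions into the list of $v$. A deletion can only increase each $q_v$. Hence inserting $u$ after a deletion gains at least $G_u$.

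If $u$ is unselected, swapping $u_0$ for $u$ shows that $G_u\le\kappa+\lambda$. If $u$ is selected, deleting and reinserting it shows that $G_u\le\kappa+c_u$. Therefore
$$\sum_{u\in A}G_u\le|A|\kappa+(|A|-K)\lambda+K\lambda=|A|(\kappa+\lambda).\qquad∎$$

### E. Proof of Lemma 4

In every round of $\mathcal T(\epsilon,\omega)$, the action is $(\omega+\lambda)$-stable and its sources lie in $A$. So Lemma 3 applies with right-hand side $|A|\gamma$. In (I) and (D), all edges of a source $u$ share one counter, which we write as $n_{t,u}$.

**Part (a).** Let $\tau>0$ be the number of link rounds. If $\tau<96|A|\Lambda/\omega$, the claim follows from $\omega\le\sqrt{|V|\gamma}$. Otherwise set $n_0=\lfloor\tau/(2|A|)\rfloor$. Since $\Lambda\ge|V|\ge\omega$,
$$n_0\ge\frac\tau{4|A|}\ge\frac{24\Lambda}\omega.$$
At most $|A|n_0\le\tau/2$ link rounds select a source with $n_{t,u}\le n_0$. Let $\mathcal T'$ be the set of remaining link rounds, and define
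$$F_t=\sum_{u\in S_t}\sum_v\frac{\sigma_{uv}^2(S_t)}{n_{t,u}}.$$
For $t\in\mathcal T'$, Cauchy–Schwarz and Lemma 2(c) give
$$\omega/4\le2\sqrt{\Lambda F_t}+3\Lambda/n_0\le2\sqrt{\Lambda F_t}+\omega/8.$$
Hence
$$\sum_{t\in\mathcal T'}F_t\ge\frac\tau2\cdot\frac{\omega^2}{256\Lambda}.\tag{9}$$

For an upper bound, fix $v$. By (1) and (4), $\sum_{u\in S_t}\sigma_{uv}^2(S_t)\le\mu_vq_v(S_t)$ and $\sigma_{uv}^2(S_t)\le\mu_{uv}$. For each $u$, the counters $n_{t,u}$ in the rounds of $\mathcal T'$ that select $u$ are distinct integers above $n_0$. Their inverse squares therefore sum to at most $1/n_0$. By Cauchy–Schwarz over the pairs $(t,u)$ with $t\in\mathcal T'$ and $u\in S_t$,
$$\sum_{t,u}\frac{\sigma_{uv}^2}{n_{t,u}}\le\Big(\sum_{t,u}\sigma_{uv}^2\Big)^{1/2}\Big(\sum_{t,u}\frac{\sigma_{uv}^2}{n_{t,u}^2}\Big)^{1/2}\le\Big(\frac1{n_0}\sum_{t\in\mathcal T'}\mu_vq_v(S_t)M_v\Big)^{1/2}.$$
Sum over $v$, apply Cauchy–Schwarz again, and use Lemma 3:
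$$\sum_{t\in\mathcal T'}F_t\le\sqrt{\frac{|V|\,\tau|A|\gamma}{n_0}}\le2|A|\sqrt{|V|\gamma}.$$
Comparing with (9) gives $\tau\le1024\Lambda|A|\sqrt{|V|\gamma}/\omega^2$.

**Part (b).** We read $0/0$ as 0. Fix a link round, and let $p_u$ be the probability that source $u$ is observed.

In (D), put $s_u=\sum_v\sigma_{uv}$, $h_u=\max_vh_{uv}$ and $\rho_u=\sum_v\mu_{uv}/M_v$. For a selected $u$ we have $p_u=1$. Equation (4), Cauchy–Schwarz and Lemma 3 give
$$s_u^2\le\rho_u\sum_v\mu_vq_v(S_t)M_v\le p_u\rho_u|A|\gamma.$$
In (C), put $s_u=\sigma_u$ and $\rho_u=\mu_u/M$. If $u$ is in the list of $v$, then (4) and Lemma 3 give
$$s_u^2\le p_u\mu_uq_v(S_t)\le p_u\rho_u|A|\gamma.$$

In both settings, $\rho_u$ does not depend on $t$ and $\sum_{u\in A}\rho_u\le\nu$. So the constants $z_u=\gamma(\nu+|A|\rho_u)$ satisfy
$$s_u^2\le p_uz_u,\qquad z_u\ge\nu\gamma\ge\nu\omega,\qquad\sum_{u\in A}z_u\le2\nu|A|\gamma.$$
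A selected source contributes at most $\min\{5\nu p_uh_u,\ 2s_uh_u+3\nu p_uh_u^2\}$ to the first sum in (5). We have $h_u^2\le\Lambda/n_{t,u}$ and
$$2s_uh_u\le\frac\omega{8\Lambda}n_{t,u}h_u^2+\frac{8\Lambda s_u^2}{\omega n_{t,u}}.$$
By Lemma 2(c), the first terms on the right sum to at most $\omega/8$. Thus every link round satisfies
$$\frac\omega8\le\sum_{u\in A}p_u\min\Big\{\sqrt{\frac{25\nu^2\Lambda}{n_{t,u}}},\ \frac{11\Lambda z_u}{\omega n_{t,u}}\Big\}.$$
Apply Lemma 6 with $D=K$. The argument of its logarithm is
$$\frac{400K\nu^2}{11z_u}\le\frac{37K\nu}{\gamma}\le19K^2.$$
The bound on $\sum_uz_u$ now gives (b).

**Part (c).** Link arms with $p_i^{S_t}=0$ contribute nothing to (5). For the others, write $p_i=p_i^{S_t}$ and use
$$2\sigma_ih_i\le\frac\omega{8|V|}\cdot\frac{\sigma_i^2}{p_i}+\frac{8|V|}\omega p_ih_i^2.$$
By (1) and (4), $\sum_i\sigma_i^2/p_i\le|V|$. Since $\omega\le|V|$, every link round satisfies
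$$\frac\omega8\le\sum_{i\in I_\epsilon}p_i\min\Big\{\sqrt{\frac{25\Lambda_0}{n_{t,i}}},\ \frac{11|V|\Lambda_0}{\omega n_{t,i}}\Big\}.$$
Apply Lemma 6 with $D=K|V|$. The argument of the logarithm is at most $37K$.

**Node rounds.** Here $\omega/8\le\sum_{v\in V_\epsilon}p_v\sqrt{\Lambda_0/n_{t,v}}$. The terms with $\sqrt{\Lambda_0/n_{t,v}}\le\omega/(16|V|)$ total at most $\omega/16$. Therefore
$$\frac\omega{16}\le\sum_{v\in V_\epsilon}p_v\min\Big\{\sqrt{\frac{\Lambda_0}{n_{t,v}}},\ \frac{16|V|\Lambda_0}{\omega n_{t,v}}\Big\}.$$
Apply Lemma 6 with $D=|V|$. The argument of the logarithm equals 2. ∎

### F. Proof of Theorem 2

Notation is local to each part. Unspecified edges have mean 0, and unspecified target weights or means equal 1.

**Part (a).** We construct $\Omega(|L|)$ sources, each with variance of order $|V|/\sqrt K$. Each lies in a nearly optimal action, and selecting several of them together is no cheaper than selecting them separately.

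Let $n=\lfloor\sqrt K\rfloor\ge10$ and $a=\lfloor|V|/(17K)\rfloor$. The hypotheses give $a\ge2\log|L|$ and $a\ge|V|/(34K)\ge\Delta$. By Bertrand's postulate, there is a prime $p$ with $|L|/24\le p^3\le|L|/3$. In particular, $p\ge n$.

*Sources.* We form $K$ groups:

- one group containing all $p^3$ *points* of $\mathbb F_p^3$;
- for each $j\in[n]$, a *class* containing the $p^2$ affine *lines* of direction $(1,j,j^2)$;
- $K-n-1$ groups containing one *filler* each.

This uses at most $2p^3+K\le|L|$ sources. The remaining sources cover nothing.

*Targets.* We use three kinds, at most $8Ka+8Ka+Ka\le|V|$ in total.

1. **Anchors.** Each group has $8a$ targets, which every member of the group covers with probability 1.

2. **Tests.** Each pair $j<j'$ has its own copy of $[8a]\times\{0,1\}$. Label the $p$ cosets of the plane spanned by the two directions with words in $\{0,1\}^{8a}$ at pairwise distance at least $2a$. A class-$j$ line in a coset labeled $w$ covers all targets $(i,w_i)$. A class-$j'$ line in a coset labeled $w$ covers all targets $(i,1-w_i)$. Two such lines meet exactly when they lie in the same coset. They then cover the whole copy, and otherwise they miss at least $2a$ of its targets.

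3. **Rows.** Each class has its own copy of $[a]\times[n]$. Each line $\ell$ has a *hole* $H_\ell$ in the row of its class, which is the graph of a function $[a]\to[n]$. The line covers the rest of that row with probability 1. A point $x$ covers each target of $R_x=\bigcup_{\ell\ni x}H_\ell$ independently with probability $1/2$. Thus $|R_x|=na$.

The words exist by Hoeffding's inequality: two uniform words are at distance less than $2a$ with probability at most $e^{-a}$, and $p^2e^{-a}<1$.

We also choose the holes so that
$$|R_x\cap R_{x'}|\le4a\qquad\text{for all }x\ne x'.\tag{10}$$
To do so, take the functions independent and uniform. Two points share at most one line, which contributes $a$ to the intersection. The other rows contribute a binomial variable of mean at most $a$. It exceeds $3a$ with probability at most $e^{(e-1)a-3a}\le e^{-a}$. Since $p^6e^{-a}<1$, some choice satisfies (10).

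*Losses.* The loss of an action is the expected number of anchor, test and row targets that it leaves uncovered. Let $S_x$ consist of the point $x$, the $n$ lines through $x$, and the fillers. Its loss is $na/2$.

**Claim.** If $S$ is not of the form $S_x$ and misses $f$ groups, then it contains at most $f+1$ points and has loss at least $na/2+a(f+1)$.

To prove this, note that $S$ meets $K-f$ groups and has at most $K$ members. So it contains at most $f+1$ points, and at least $n-2f$ classes contribute exactly one line. Let $y$ be the number of pairs among those lines that do not meet. Anchors and tests then cost at least $8af+2ay$.

Discard one line from each such pair. At least $n-2f-y$ lines remain, and they meet pairwise. They must pass through a common point $x$. Otherwise three of them would form a triangle, which is impossible because any three directions $(1,j,j^2)$ are linearly independent.

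The holes of these lines contain at least $(n-2f-y)a$ targets. These targets lie in $R_x$ and are covered by no line of $S$. By (10), each point other than $x$ can reach at most $4a$ of them.

If $x\notin S$, the loss is at least
$$8af+2ay+a\big(n-2f-y-4(f+1)\big)\ge(n-4)a+2af\ge na/2+a(f+1).$$
If $x\in S$, the loss is at least
$$8af+2ay+\tfrac a2(n-2f-y-4f)=na/2+5af+\tfrac32ay.$$
In this case $f=y=0$ would force $S=S_x$. So $f\ge1$ or $y\ge1$, and the claim follows.

*The instance.* Fix a point $x^*$, and raise its probabilities on $R_{x^*}$ to $1/2+\delta$, where $\delta=\Delta/(na)\le1/10$. This raises every reward by at most $\Delta$, and the reward of $S_{x^*}$ by exactly $\Delta$.

So $S_{x^*}$ is the unique optimum, and every other $S_x$ has gap $\Delta$. By the claim, each remaining action has gap at least $a(f+1)\ge\Delta(f+1)$. If $N_x$ counts the rounds that select $x$, it follows that
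$$\mathrm{Reg}(T)\ge\Delta\sum_{x\ne x^*}\mathbb EN_x.$$

For $x\ne x^*$, form a second instance by raising the probabilities of $x$ on $R_x$ to $1/2+2\delta$. There, $S_x$ is better than every action without $x$. The relative entropy per selection of $x$ is
$$na\,\mathrm{kl}(\tfrac12,\tfrac12+2\delta)\le20na\delta^2=20\Delta^2/(na).$$
Lemma 7, applied to the actions containing $x$, gives
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\frac{(p^3-1)\,na}{20\Delta}=\Omega\Big(\frac{|L||V|}{\sqrt K\,\Delta}\Big).$$

**Part (b).** Let $a=\lfloor|V|/(4K)\rfloor\ge\Delta$ and $\delta=\Delta/(Ka)\le1/100$. Arrange $2K$ sources in a cycle. Give each edge of the cycle $a$ targets, covered with probability 1 by both endpoints. Give each source $a$ private targets, also covered with probability 1.

All private targets of even sources share one Bernoulli$(1/2+\delta)$ outcome. Those of odd sources share an independent Bernoulli$(1/2)$ outcome.

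The even sources form the optimal action, and the odd sources form an action of gap $\Delta$. Every other action misses an edge of the cycle, and so has gap at least $a$.

Let $\mathcal F$ be the family of actions containing an odd source. Raising the odd mean to $1/2+2\delta$ makes every action outside $\mathcal F$ suboptimal. The relative entropy per play in $\mathcal F$ is at most $20\delta^2$. Lemma 7 gives the lower bound $\Delta/(20\delta^2)=K^2a^2/(20\Delta)=\Omega(|V|^2/\Delta)$.

**Parts (c) and (d).** In (D), let all edges of a source share one outcome, and put $k=K$ and $\nu=|V|$. In (C), put $k=K/|V|$ and $\nu=1$. Give $K$ sources the mean $\xi=1/(2k)$. Give the other, *inferior*, sources the mean $\xi-\delta$, where
$$\Delta=\nu\delta(1-\xi)^{k-1}\ge\nu\delta/2.$$

Call $S$ *balanced* if $|S_v|=k$ for every $v$. The function $j\mapsto1-(1-\xi)^j$ is strictly increasing and strictly concave. So the gaps of unbalanced actions stay bounded away from zero as $\delta\to0$, and they are at least $K\Delta$ once $\Delta$ is small.

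In a balanced action, each replacement of a good source by an inferior one costs at least $\Delta$, with equality for the first. Hence the smallest positive gap is $\Delta$, and every action with $j$ inferior sources has gap at least $j\Delta$.

Raising one inferior source to $\xi+\delta$ puts it in every optimal action. For small $\delta$, the relative entropy per selection of that source is at most
$$\mathrm{kl}(\xi-\delta,\xi+\delta)\le16\delta^2/\xi\le128k\Delta^2/\nu^2.$$
Applying Lemma 7 to each inferior source gives the lower bound $(|L|-K)\nu^2/(128k\Delta)$. Since $|L|\ge2K$, this proves both parts. ∎

## REFERENCES

[1] X. Liu, J. Zuo, H. Xie, C. Joe-Wong, and J. C. S. Lui, "Variance-adaptive algorithm for probabilistic maximum coverage bandits with general feedback," INFOCOM, 2023.

[2] W. Chen, Y. Wang, Y. Yuan, and Q. Wang, "Combinatorial multi-armed bandit and its extension to probabilistically triggered arms," JMLR, 2016.

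[3] N. Merlis and S. Mannor, "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," COLT, 2019.

[4] N. Merlis and S. Mannor, "Tight lower bounds for combinatorial multi-armed bandits," COLT, 2020.

[5] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen, "Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms," NeurIPS, 2022.

[6] P. Perrault, "When combinatorial Thompson sampling meets approximation regret," NeurIPS, 2022.

[7] R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge, "Combinatorial bandits revisited," NeurIPS, 2015.

[8] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance," NeurIPS, 2016.

[9] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," NeurIPS, 2017.

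[10] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen, "Contextual combinatorial bandits with probabilistically triggered arms," ICML, 2023.

[11] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan, "Cascading bandits: Learning to rank in the cascade model," ICML, 2015.

[12] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," Mathematical Programming, 1978.

[13] D. P. Foster and A. Rakhlin, "On submodular contextual bandits," arXiv:2112.02165, 2021.

[14] U. Feige, "A threshold of ln n for approximating set cover," Journal of the ACM, 1998.

[15] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," Mathematics of Operations Research, 2019.

[16] "Approximation regret for combinatorial bandits via feasible linearizations," arXiv:2612.26992, 2026.

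[17] S. Agrawal and R. Jia, "Optimistic posterior sampling for reinforcement learning: Worst-case regret bounds," NeurIPS, 2017.
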